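# THE POWER COST OF POSTERIOR RAYLEIGH SCORES IN SAMPLE-SPLIT ANDERSON–RUBIN INFERENCE

Claude

*Autonomous unpublished manuscript*

Learned instruments are usually chosen to predict the first stage or to maximize expected noncentrality, although the objective in testing is power. This paper determines how much power the substitution can cost in the Gaussian experiment for sample-split scalar Anderson–Rubin tests. At any fixed split fraction, the posterior-mean and posterior Rayleigh scores can have power arbitrarily close to size while the Bayes power frontier is arbitrarily close to one. Such splits are exceptional. Over all priors, dimensions, and covariance geometries, the largest measure of the set of splits at which either score loses a given amount of power is of exact order $\min\{1,\kappa\}$. Here $\kappa$ is the normalized training-noise variance times the squared distance to the alternative. Randomizing the split therefore limits the loss to $O\{\kappa\log(1/\kappa)\}$ for small $\kappa$. For bounded $\kappa$, it makes both scores consistent whenever any learned scalar score is. The proofs rest on a posterior concentration inequality that involves neither the dimension nor any moment of the prior.

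KEYWORDS: weak identification, many instruments, sample splitting, optimal instruments, Bayes power, posterior concentration, Anderson–Rubin.

JEL CLASSIFICATION. C11, C12, C26, C36.

## 1. INTRODUCTION

A split-sample Anderson–Rubin (AR) test builds one instrument on a training sample and tests its orthogonality on the remaining observations (Anderson and Rubin, 1949, Dufour and Jasiak, 2001). Its size does not depend on how the instrument was built, so the training criterion matters only for power. The criteria in common use are quadratic. They come from optimal-instrument theory, in which the first stage is estimated consistently. With many weak instruments, most of the first stage may never be learned, and that justification is unavailable.

Çetin (2026) formulates score learning as a decision problem. A drift $G\in\mathbb R^p$ has prior $\Pi$, and a training fraction $\rho$ produces the signal $Y_\rho=G+\rho^{-1/2}\Sigma^{1/2}\xi$. At an alternative $\Delta$, a score coefficient $\beta$ has noncentrality

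$$Q_\rho(\beta;G)=(1-\rho)\Delta^2\frac{(\beta'G)^2}{\beta'B\beta}.\tag{1.1}$$

The Bayes frontier is attained by maximizing posterior expected power. This is a nonconcave problem on a sphere, and its solution can change with the level $\alpha$ and with $\Delta$. The *posterior Rayleigh rule* maximizes posterior expected noncentrality and requires only an eigenvector. Proposition 3.3 of that paper separates the two rules with a two-point posterior. Its Remark 3.4 notes that they nearly agree when the posterior is concentrated on one direction or all noncentralities are small.

The example takes the posterior as given. In the experiment, however, posteriors are produced by training. The question here is how much power the Rayleigh rule can lose once this is taken into account. The same question is asked of the *posterior-mean rule* $B^{-1}\mathbb E[G\mid Y_\rho]$, which inserts the best predictor of the drift into the oracle formula.

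The answer has two parts. Let $D(\rho)$ be the ex ante power gap between the Bayes frontier and either rule, and put

$$\kappa=\Delta^2\,\|B^{-1/2}\Sigma B^{-1/2}\|_{\rm op}.\tag{1.2}$$

Take suprema over all dimensions, priors, and covariance matrices with a given $\kappa$. On a nondegenerate range of splits, and for $0<\varepsilon<1-\alpha$,

$$\sup D(\rho)=1-\alpha\quad\text{for every }\rho,\qquad \sup\operatorname{Leb}\{\rho:D(\rho)>\varepsilon\}\asymp\min\{1,\kappa\}.\tag{1.3}$$

Every split is thus ruinous for some prior, but when $\kappa$ is small no prior makes many splits costly. The bound contains no sparsity, entropy, or signal-strength term. It holds even when every feasible score is far from the oracle.

The mechanism is as follows. A quadratic criterion is misled by drifts that are large but have little posterior probability. Once the posterior has singled out their direction, a little more training confirms or eliminates them. The difficulty is that a high-dimensional prior can supply new candidates indefinitely and at many scales. The main technical result bounds their combined duration.

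The analysis draws on three literatures. The first concerns optimal and learned instruments (Chamberlain, 1987, Newey, 1990, Belloni, Chen, Chernozhukov, and Hansen, 2012, Chen, Chen, and Lewis, 2020; see Mikusheva and Sun, 2024, for the many-instrument case). Equation (1.3) gives a power rationale for first-stage prediction that does not require a consistent first stage.

The second shows that a random amount of additional information makes posteriors concentrate (Montanari, 2008, Eldan, 2020, Reeves, 2020, Barbier, 2021). The idea of averaging over the information level comes from this work. Its closest prior-free result, Eldan (2020, Theorem 2), bounds the average squared posterior covariance by the prior covariance. In the present setting that is a bound on the scale of the *oracle* noncentrality, which may be arbitrarily larger than anything feasible. Theorem 3.1 below replaces this scale by that of the signal already learned.

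The third obtains dimension-free weak-type inequalities from obstacle problems (Ouyang, Spector, and Stockdale, 2026; for the Gaussian second-order Riesz transform, Chen, Chewi, Lu, and Zhang, 2026). The proof borrows their device of capping a source term while leaving a function unchanged outside a small set. Those results concern linear operators. The posterior covariance is the Hessian of a *logarithm*, and it is handled here by a parabolic obstacle problem with a variable cap, applied to a Lipschitz truncation of the log likelihood ratio.

Section 2 sets up the experiment. Section 3 states the concentration inequality and connects it to power. Section 4 establishes (1.3), and Section 5 treats randomized splits. All proofs are collected in Appendix A.

## 2. A SPLIT-INDEXED EXPERIMENT FOR BAYES POWER GAPS

### 2.1. *Designs, score rules, and power gaps*

Fix $\alpha\in(0,1)$ and a split range $I=[\underline\rho,1-\underline\rho]$ with $0<\underline\rho<1/2$. A *design* consists of a dimension $p$, symmetric positive-definite matrices $B$ and $\Sigma$, a number $\Delta\ne0$, and an arbitrary Borel prior $\Pi$ on $\mathbb R^p$. Let $\mathfrak D(\kappa)$ be the set of designs with index (1.2) equal to $\kappa$. The training signal is

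$$Y_\rho=G+\rho^{-1/2}\Sigma^{1/2}\xi,\qquad G\sim\Pi,\qquad \xi\sim N(0,I_p)\ \text{independent of }G.\tag{2.1}$$

A score rule $\delta$ is a measurable, possibly randomized, map from $(\rho,Y_\rho)$ to $\mathbb R^p\setminus\{0\}$. Given the drift and the score, the scalar AR test rejects with probability $h\{Q_\rho(\delta;G)\}$, where

$$h(q)=\Phi(\sqrt q-z)+\Phi(-\sqrt q-z),\qquad z=\Phi^{-1}(1-\alpha/2).$$

The Bayes frontier is $\mathcal V(\rho)=\sup_\delta\mathbb E\,h\{Q_\rho(\delta;G)\}$. It equals the expectation of the maximal posterior expected power (Çetin, 2026, Theorem 3.2).

DEFINITION 2.1—Quadratic rules and their power gaps: *The Rayleigh rule $\delta^{\rm R}$ is any measurable maximizer of $\beta\mapsto\mathbb E[Q_\rho(\beta;G)\mid Y_\rho]$. The mean rule is $\delta^{\rm M}=B^{-1}\mathbb E[G\mid Y_\rho]$, with any fixed nonzero value when this vector vanishes. For $j\in\{{\rm R},{\rm M}\}$,*

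$$D^j(\rho)=\mathcal V(\rho)-\mathbb E\,h\{Q_\rho(\delta^j;G)\}.\tag{2.2}$$

The Gaussian likelihood gives the posterior moments of every order, so both rules exist for every prior. For given $B$, neither depends on $\alpha$ or $\Delta$. Unless stated otherwise, constants implicit in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $\alpha$ and $\underline\rho$.

### 2.2. *Canonical normalization and information time*

Put $\Omega=B^{-1/2}\Sigma B^{-1/2}$ and

$$A=(\Omega/\|\Omega\|_{\rm op})^{1/2},\qquad\gamma=|\Delta|B^{-1/2}G,\qquad\theta=\frac{B^{1/2}\beta}{\|B^{1/2}\beta\|},\qquad t=\frac\rho\kappa.$$

Then $\|A\|_{\rm op}=1$ and $Q_\rho=(1-\rho)(\theta'\gamma)^2$. The training signal is equivalent to $X_t=t|\Delta|A^{-1}B^{-1/2}Y_\rho$, and

$$X_t\mid\gamma\sim N(tA^{-1}\gamma,\,tI_p).\tag{2.3}$$

Define the following functions of $(t,x)$:

$$m=\mathbb E[\gamma\mid X_t=x],\qquad C=\operatorname{Cov}(\gamma\mid X_t=x),\qquad\lambda=\|mm'+C\|_{\rm op}.$$

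The mean rule selects $m/\|m\|$. The Rayleigh rule selects a leading eigenvector of $mm'+C$. No alignment between $B$ and $\Sigma$ is assumed.

## 3. POSTERIOR CONCENTRATION AT THE LEARNED SCALE

Fix $0<t_0<t_1$. For a Borel set $E\subset[t_0,t_1]\times\mathbb R^p$, let

$$\nu(E)=\int_{t_0}^{t_1}\Pr\{(t,X_t)\in E\}\,dt,\qquad\Gamma=9+2\log(t_1/t_0).$$

Thus $\nu(E)$ is the expected information time spent in $E$. In the applications $[t_0,t_1]=I/\kappa$, so $\Gamma$ depends only on $\underline\rho$.

THEOREM 3.1—Localized posterior covariance inequality: *In experiment* (2.3)*, for every dimension, every prior, and every $K>0$, there is a Borel set $N_K$ with $\nu(N_K)\le K^{-2}$ such that*

$$\int_{\{\|m\|<K\}\setminus N_K}\|C\|_F^2\,d\nu\le\Gamma K^2,\qquad\int_{\{\|m\|<K\}\setminus N_K}m'Cm\,d\nu\le\Gamma K^2.\tag{3.1}$$

*Here $\|\cdot\|_F$ is the Frobenius norm. Appendix A.1 contains the proof.*

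REMARK 3.2—Relation to overlap concentration: *The inner product of two independent posterior draws has conditional mean $\|m\|^2$ and conditional variance $\|C\|_F^2+2m'Cm$. Theorem 3.1 bounds this variance on the scale of the mean. The martingale identity behind Eldan (2020, Theorem 2) gives instead $\int\|C\|_F^2\,d\nu\le\operatorname{tr}\operatorname{Cov}(\gamma)$. Stopping the martingale $m$ when its norm reaches $K$ does not yield* (3.1)*, because $m$ may leave and re-enter the ball arbitrarily often.*

COROLLARY 3.3—Relative concentration: *For $0<\varepsilon\le1$ and $\Lambda>0$,*

$$\nu\{\|C\|_F>\varepsilon\|m\|^2+\Lambda\}\le\frac{7\Gamma}{\varepsilon\Lambda}.\tag{3.2}$$

*See Appendix A.2.*

The link to power is an inequality for a single posterior. When the mean dominates the covariance, only the variance along the mean affects the gap.

LEMMA 3.4—Power gap at a fixed posterior: *There are constants $L\ge1$ and $\varepsilon_0\in(0,1/4]$, depending only on $\alpha$, with the following property. Let $\gamma$ have mean $m$ and covariance $C$, let $s\in(0,1]$, and let $\widehat\theta$ be the mean or Rayleigh direction. Then*

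$$d:=\sup_{\|\theta\|=1}\mathbb E\,h\{s(\theta'\gamma)^2\}-\mathbb E\,h\{s(\widehat\theta'\gamma)^2\}\le L\min\{1,\lambda\}.\tag{3.3}$$

*If $m\ne0$ and $\|C\|_{\rm op}\le\varepsilon_0\|m\|^2$, then also*

$$d\le L\,\frac{m'Cm}{\|m\|^2(1+\|m\|^2)}.\tag{3.4}$$

*See Appendix A.3.*

## 4. THE EXCEPTIONAL-SPLIT FRONTIER

THEOREM 4.1—Worst-case loss and measure of exceptional splits: *Let $j\in\{{\rm R},{\rm M}\}$ and $\kappa>0$.*

*(i) For every $\rho\in I$, $\ \sup_{\mathfrak D(\kappa)}D^j(\rho)=1-\alpha$.*

*(ii) For every $\varepsilon\in(0,1-\alpha)$, there are constants $0<c_1<c_2<\infty$, depending only on $\alpha$, $\underline\rho$, and $\varepsilon$, such that*

$$c_1\min\{1,\kappa\}\le\sup_{\mathfrak D(\kappa)}\operatorname{Leb}\{\rho\in I:D^j(\rho)>\varepsilon\}\le c_2\min\{1,\kappa\}.\tag{4.1}$$

*Appendix A.6 derives both parts from the next two propositions.*

PROPOSITION 4.2—Integrated gap bound: *For every design in $\mathfrak D(\kappa)$, either rule $j$, and every $\varepsilon\in(0,1]$,*

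$$\int_I\{D^j(\rho)-\varepsilon\}_+\,d\rho\lesssim\kappa\log(e/\varepsilon).\tag{4.2}$$

*See Appendix A.4.*

PROPOSITION 4.3—Loss of power near a prescribed split: *For each $\varepsilon\in(0,1-\alpha)$ there is $c=c(\alpha,\underline\rho,\varepsilon)>0$ with the following property. For every $\kappa>0$ and $\rho_*\in I$, some sequence of designs in $\mathfrak D(\kappa)$ satisfies*

$$\liminf_{n\to\infty}D_n^j(\rho)>\varepsilon\qquad\text{for all }\rho\in I\cap[\rho_*-c\kappa,\rho_*]\text{ and }j\in\{{\rm R},{\rm M}\}.$$

*See Appendix A.5.*

The designs in Proposition 4.3 have one instrument that is known to be relevant, and this instrument alone gives high power. They also have a large block of instruments that is irrelevant with high prior probability and sparse otherwise. Near $\rho_*$, the training sample cannot yet rule the block out, but it already suggests a direction that would be very strong if the block were active. Both quadratic rules abandon the known instrument for that direction. The sparse mixture used is of the kind studied by Ingster (1997).

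REMARK 4.4—Comparison with the oracle frontier: *In the aligned case $\Omega=\sigma^2I_p$, the sparse difficulty index of Çetin (2026) is $\eta=\rho^{-1}\sigma^2s\log(ep/s)/r^2$, where $s$ and $r$ are the sparsity and norm of $B^{-1/2}G$. With oracle noncentrality $q^\star=(1-\rho)\Delta^2r^2$,*

$$\eta=\frac{1-\rho}{\rho\,q^\star}\,\kappa\,s\log(ep/s).$$

*The complexity factor $s\log(ep/s)$ enters the distance from the feasible frontier to the oracle. It is absent from* (4.1)*, which concerns the distance from the quadratic rules to the feasible frontier.*

## 5. RANDOMIZED SPLIT DESIGNS

Theorem 4.1 suggests drawing the training fraction at random. Let $\rho$ be uniform on an interval $J\subset I$ of length $|J|>0$, independently of the drift and the noise. Size is unaffected, whether or not the prior is correct. Write $\kappa_J=\min\{1,\kappa/|J|\}$.

### 5.1. *Average power*

THEOREM 5.1—Power cost under a random split: *For every design in $\mathfrak D(\kappa)$ and either rule $j$,*

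$$\frac1{|J|}\int_JD^j(\rho)\,d\rho\lesssim\kappa_J\log(e/\kappa_J).\tag{5.1}$$

*Moreover,*

$$\sup_{\mathfrak D(\kappa)}\int_ID^{\rm M}(\rho)\,d\rho\asymp\kappa_I\log(e/\kappa_I),\qquad\sup_{\mathfrak D(\kappa)}\int_ID^{\rm R}(\rho)\,d\rho\gtrsim\kappa_I.\tag{5.2}$$

*See Appendix A.7.*

The window $J$ may shrink to a preferred split, provided that it remains wide relative to $\kappa$. The rate for the mean rule is exact. Whether the logarithm is needed in the *average* loss of the Rayleigh rule is not settled here.

### 5.2. *Realized noncentrality and consistency*

For a fixed alternative, $\kappa$ is typically of order one and (5.1) says little. The next result applies in that case as well. It compares realized noncentralities, so it covers all significance levels at once.

COROLLARY 5.2—Comparison with an arbitrary score rule: *For every design, every rule $\delta$, either rule $j$, and all $\varepsilon\in(0,1)$ and $x>0$,*

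$$\Pr\Big\{\sqrt{Q_\rho(\delta^j;G)}<(1-\varepsilon)\sqrt{Q_\rho(\delta;G)}-x\sqrt{\kappa/|J|}\Big\}\lesssim(\varepsilon x)^{-2/3}.\tag{5.3}$$

*Consequently, along any sequence of designs with $\kappa/|J|$ bounded, if some sequence of rules has ex ante power tending to one under the random split, then so do $\delta^{\rm R}$ and $\delta^{\rm M}$. See Appendix A.8.*

By Theorem 4.1(i), this consistency statement fails at every deterministic split.

### 5.3. *Finite-grid design*

The Bayes comparison also has a frequentist form.

COROLLARY 5.3—Approximate completeness of quadratic rules: *Fix $B$, $\Sigma$, $\Delta$, a finite grid of drifts, and $j\in\{{\rm R},{\rm M}\}$. For every rule $\delta$, there is a finite mixture of rules $\delta^j$, each computed from a prior on the grid, with the following property. Under the random split, its power at every grid point is at least that of $\delta$ minus $O\{\kappa_J\log(e/\kappa_J)\}$. The constant depends only on $\alpha$ and $\underline\rho$. See Appendix A.9.*

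In particular, such mixtures attain maximin power up to this error, however large the grid is.

REMARK 5.4—IV interpretation and scope: *In the partially linear IV embedding of Çetin (2026, Section 5), $\Sigma=\mathbb E[\sigma_V^2bb']$ and $B=\mathbb E[\omega_\Delta bb']$. Here $b$ is the instrument dictionary, and $\sigma_V^2$ and $\omega_\Delta$ are the conditional variances of the first-stage and AR residuals. Hence $\kappa\le\Delta^2\sup(\sigma_V^2/\omega_\Delta)$, and small $\kappa$ corresponds to nearby alternatives. All results above concern the Gaussian experiment with known $B$ and $\Sigma$, and they compare scalar scores with one another. A transfer to non-Gaussian training data is not claimed.*

## 6. CONCLUSION

Training for prediction or for expected noncentrality can forfeit all the power of a learned scalar AR test, at any split fixed in advance. For each prior, however, a given loss occurs only on a set of splits of measure $O(\min\{1,\kappa\})$, and this order is attained. With a randomized split, the posterior mean and the leading posterior eigenvector approach the Bayes frontier at nearby alternatives, and they are consistent whenever any learned scalar score is. These guarantees are uniform over priors and dimensions, because the posterior concentrates on the scale of the signal it has learned.

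## REFERENCES

Anderson, T. W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics* 20, 46–63.

Barbier, J. (2021). Overlap matrix concentration in optimal Bayesian inference. *Information and Inference* 10, 597–623.

Belloni, A., D. Chen, V. Chernozhukov, and C. Hansen (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica* 80, 2369–2429.

Çetin, T. (2026). Feasible power frontiers for learned scalar Anderson–Rubin scores under high-dimensional weak identification. Manuscript.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34, 305–334.

Chen, F., S. Chewi, J. Lu, and M. S. Zhang (2026). Sharp Gaussian divergence and Bernstein–Markov inequalities. arXiv:2609.32851.

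Chen, J., D. L. Chen, and G. Lewis (2020). Mostly harmless machine learning: Learning optimal instruments in linear IV models. arXiv:2011.06158.

Dufour, J.-M. and J. Jasiak (2001). Finite sample limited information inference methods for structural equations and models with generated regressors. *International Economic Review* 42, 815–843.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* 176, 737–755. Numbering follows arXiv:1811.11530.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* 6, 47–69.

Lieberman, G. M. (1996). *Second Order Parabolic Differential Equations*. World Scientific.

Mikusheva, A. and L. Sun (2024). Weak identification with many instruments. *The Econometrics Journal* 27, C1–C28.

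Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19, 385–403.

Newey, W. K. (1990). Efficient instrumental variables estimation of nonlinear models. *Econometrica* 58, 809–837.

Ouyang, Y., D. Spector, and C. B. Stockdale (2026). A dimension-free weak-type (1,1) bound for the vector Riesz transform on $\mathbb R^n$. arXiv:2608.18068.

Reeves, G. (2020). Information-theoretic limits for the matrix tensor product. arXiv:2005.11273.

## APPENDIX A: PROOFS

### A.1. *Proof of Theorem 3.1*

Let $P_s$ denote convolution with $N(0,sI_p)$, and let $\mathcal H=\partial_t+\frac12\sum_i\partial_{x_i}^2$. Gradients are taken in $x$. Write $\langle F\rangle_t$ for the integral of $F(t,\cdot)$ against $N(0,tI_p)$. If $F$ is smooth and its derivatives grow at most exponentially, then $\frac d{dt}\langle F\rangle_t=\langle\mathcal HF\rangle_t$.

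Call a nonnegative function $F$ *$K$-regular* if

$$F(t,x+Ay)\le e^{K\|y\|}F(t,x)\qquad\text{for all }t,x,y.$$

This property is preserved by sums, minima, pointwise limits, and averages of translates. For smooth $F$ it implies $\|A\nabla F\|\le KF$.

LEMMA A.1—Weighted energy inequality: *Let $W>0$, $U$, and $S$ be smooth on $[t_0,t_1]\times\mathbb R^p$. Suppose that these functions, their derivatives, and $1/W$ grow at most exponentially in $x$. Suppose that $W$ and $U$ are $K$-regular, that $\log W$ is convex in $x$, and that*

$$0\le U\le W,\qquad\mathcal HW\le0,\qquad\mathcal HU=-S,\qquad0\le S\le K^2W,\qquad\langle W\rangle_{t_0}\le1.$$

*Put $u=A\nabla U/W$ and $\zeta=Au$. Then, with integrals over $[t_0,t_1]$,*

$$\int\langle S\rangle_t\,dt\le1,\qquad\int\langle W\|\nabla u\|_F^2\rangle_t\,dt\le\Gamma K^2,\qquad\int\langle W\zeta'(\nabla^2\log W)\zeta\rangle_t\,dt\le\Gamma K^2.$$

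PROOF: Since $\mathcal HW\le0$, we have $\langle W\rangle_t\le1$ throughout. Also $\int\langle S\rangle_t\,dt=\langle U\rangle_{t_0}-\langle U\rangle_{t_1}\le1$. Regularity gives

$$\|\zeta\|\le\|u\|\le K,\qquad|\zeta'\nabla\log W|=|u'A\nabla\log W|\le K^2.$$

For smooth $F$, the chain rule gives

$$\mathcal H(F^2/W)=W\|\nabla(F/W)\|^2+2(F/W)\mathcal HF-(F/W)^2\mathcal HW.$$

Apply this to each coordinate of $A\nabla U$ and sum to obtain

$$\mathcal H(W\|u\|^2)\ge W\|\nabla u\|_F^2-2\zeta'\nabla S.\tag{A.1}$$

Define $\Psi=\zeta'(x/t-\nabla\log W)-\operatorname{div}\zeta$. Gaussian integration by parts gives

$$\langle\zeta'\nabla S\rangle_t=\langle S\Psi\rangle_t+\langle S\,\zeta'\nabla\log W\rangle_t.$$

Let $\mathcal E=\int\langle W\|\nabla u\|_F^2\rangle_t\,dt$, which is finite. Integrate (A.1) and use $\langle W\|u\|^2\rangle_{t_1}\le K^2$. Since $\int\langle S^2/W\rangle_t\,dt\le K^2$, the Cauchy–Schwarz inequality yields

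$$\mathcal E\le3K^2+2K\Big(\int\langle W\Psi^2\rangle_t\,dt\Big)^{1/2}.\tag{A.2}$$

For a measure $e^{-V}dx$, two integrations by parts give the standard identity

$$\int(\zeta'\nabla V-\operatorname{div}\zeta)^2e^{-V}dx=\int\big[\zeta'(\nabla^2V)\zeta+\operatorname{tr}\{(\nabla\zeta)^2\}\big]e^{-V}dx.$$

Take $V=\|x\|^2/(2t)-\log W$. Since $\operatorname{tr}\{(\nabla\zeta)^2\}\le\|\nabla\zeta\|_F^2\le\|\nabla u\|_F^2$,

$$\langle W\Psi^2\rangle_t+\langle W\zeta'(\nabla^2\log W)\zeta\rangle_t\le\frac{K^2}t+\langle W\|\nabla u\|_F^2\rangle_t.\tag{A.3}$$

Put $\ell=\log(t_1/t_0)$ and $\mathcal F=\mathcal E+K^2\ell$. Both terms on the left of (A.3) are nonnegative, so each has time integral at most $\mathcal F$. By (A.2), $\mathcal F\le(3+\ell)K^2+2K\sqrt{\mathcal F}$. Hence

$$\mathcal F\le K^2\big(1+\sqrt{4+\ell}\big)^2\le(9+2\ell)K^2.$$

This bounds both remaining integrals. *Q.E.D.*

PROOF OF THEOREM 3.1: The density of $X_t$ relative to $N(0,tI_p)$ is

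$$Z(t,x)=\mathbb E\exp\{x'A^{-1}\gamma-t\|A^{-1}\gamma\|^2/2\}.$$

For $t>0$, the function $Z$ is finite and smooth, $\log Z$ is jointly convex in $(t,x)$, and

$$P_sZ(t+s,\cdot)=Z(t,\cdot),\qquad m=A\nabla\log Z,\qquad C=A(\nabla^2\log Z)A.$$

Let $\mathcal O$ be the open set $\{(t,x):t>0,\ \|m\|<K\}$. We may assume it is nonempty.

*Step 1: Lipschitz truncation.* Define

$$W(t,x)=\inf_{y\in\mathbb R^p}e^{K\|y\|}Z(t,x-Ay)\le Z(t,x).$$

Let $l$ be the affine function tangent to $\log Z$ at a point of $\mathcal O$. Then $\|A\nabla l\|<K$, so

$$K\|y\|+\log Z(t,x-Ay)\ge K\|y\|+l(t,x-Ay)\ge l(t,x).$$

Thus $W\ge e^l>0$ everywhere, and $W=Z$ on $\mathcal O$. As a partial infimum of a jointly convex function, $\log W$ is jointly convex and therefore continuous. The triangle inequality shows that $W$ is $K$-regular. Since $Z(t,0)\le1$, it follows that $W(t,x)\le e^{K\|A^{-1}x\|}$. Finally, an average of infima is at most the infimum of the averages, so

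$$P_sW(t+s,\cdot)\le W(t,\cdot).\tag{A.4}$$

*Step 2: obstacle problem.* Put $T=t_1+1$. We construct a continuous $K$-regular function $U$ and a measurable function $S$ on $(0,T)\times\mathbb R^p$ such that

$$0\le U\le W,\qquad\mathcal HU=-S,\qquad0\le S\le K^2W,\qquad S=K^2W\ \text{a.e. on }\{U<W\}.\tag{A.5}$$

The equation is understood in the sense of distributions. For $n\ge1$, define

$$(\mathcal T_nF)(t)=e^{-n(T-t)}P_{T-t}W(T)+\int_t^Te^{-n(s-t)}P_{s-t}\big[\min\{nF+K^2W,\,nW\}(s)\big]\,ds.$$

This map is monotone and preserves nonnegativity and $K$-regularity. By (A.4), $\mathcal T_nW\le W$. Its iterates starting from $W$ therefore decrease to a $K$-regular function $U_n\in[0,W]$, which is a fixed point by dominated convergence. Duhamel's formula shows that $U_n$ is continuous and

$$\mathcal HU_n=-S_n,\qquad S_n=\min\{K^2W,\ n(W-U_n)\}.$$

We use the interior estimate for the heat equation (Lieberman, 1996, Chapter VII). If $F$ and $\mathcal HF$ are locally bounded, then $F$ is locally Hölder continuous and has two spatial derivatives in $L^2_{\rm loc}$, with local norms controlled by those bounds.

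Along a subsequence, therefore, $U_n\to U$ locally uniformly and $S_n\to S$ weak-$*$ on compact sets. At each point where $U<W$, we have $S_n=K^2W$ for all large $n$ in the subsequence. This proves (A.5). The same estimate gives $\nabla U,\nabla^2U\in L^2_{\rm loc}$.

*Step 3: smoothing and passage to the limit.* Convolve $W$, $U$, and $S$ in $(t,x)$ with a common standard mollifier of radius $\epsilon<\min\{t_0,1\}$. Call the results $W^\epsilon$, $U^\epsilon$, and $S^\epsilon$. Divide all three by $\max\{1,\langle W^\epsilon\rangle_{t_0}\}$. This divisor tends to one because $\langle W\rangle_{t_0}\le\langle Z\rangle_{t_0}=1$.

The resulting functions satisfy the hypotheses of Lemma A.1. Indeed, mixtures of log-convex functions are log-convex, (A.4) gives $\mathcal HW^\epsilon\le0$, and the bounds in Step 1 give the growth conditions. The remaining hypotheses are preserved by averaging translates.

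Let $\epsilon\to0$. On $\mathcal O$, $W^\epsilon\to Z$ with all derivatives. Almost everywhere, $S^\epsilon\to S$, and $U^\epsilon\to U$ with two spatial derivatives. The weak gradient of a Sobolev function vanishes almost everywhere on its zero set. Applying this fact to $U-Z$ and then to its first derivatives gives $\nabla U=\nabla Z$ and $\nabla^2U=\nabla^2Z$ almost everywhere on $\{U=Z\}$. Hence, almost everywhere on $\mathcal O\cap\{U=W\}$,

$$u^\epsilon\to m,\qquad\|\nabla u^\epsilon\|_F\to\|A\nabla^2\log Z\|_F\ge\|C\|_F,\qquad(\zeta^\epsilon)'(\nabla^2\log W^\epsilon)\zeta^\epsilon\to m'Cm.$$

Set $N_K=\mathcal O\cap\{U<W\}\cap([t_0,t_1]\times\mathbb R^p)$. Fatou's lemma and Lemma A.1 give (3.1), and also $\int\langle S\rangle_t\,dt\le1$. Since $S=K^2Z$ almost everywhere on $N_K$, the last bound gives $K^2\nu(N_K)\le1$. *Q.E.D.*

### A.2. *Proof of Corollary 3.3*

PROOF: Let $K_i^2=4^i\Lambda/\varepsilon$ for $i\ge0$. By Theorem 3.1 and Markov's inequality, the part of the event on which $\|m\|<K_0$ has measure at most

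$$K_0^{-2}+\frac{\Gamma K_0^2}{\Lambda^2}\le\frac{1+\Gamma}{\varepsilon\Lambda}.$$

For $i\ge1$, on the part where $K_i/2\le\|m\|<K_i$, we have $\|C\|_F>\varepsilon K_i^2/4$. This part has measure at most

$$K_i^{-2}+\frac{16\Gamma}{\varepsilon^2K_i^2}\le4^{-i}\,\frac{1+16\Gamma}{\varepsilon\Lambda}.$$

The total is at most $(4+19\Gamma)/(3\varepsilon\Lambda)$. Since $\Gamma\ge9$, (3.2) follows. *Q.E.D.*

### A.3. *Proof of Lemma 3.4*

PROOF: It suffices to take $s=1$, because replacing $\gamma$ by $\sqrt s\,\gamma$ leaves the directions unchanged and does not increase either bound.

*Properties of the power map.* With $\phi$ the standard normal density,

$$h'(q)=\phi(z)e^{-q/2}\,\frac{\sinh(z\sqrt q)}{\sqrt q}.$$

This function is positive and smooth on $[0,\infty)$, satisfies $h'(q)\lesssim1/(1+q)$, and decreases on $[z^2,\infty)$. Since $h'$ is bounded and $\mathbb E(\theta'\gamma)^2\le\lambda$, (3.3) follows.

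Choose $q_0\ge z^2$ with $h'(q_0)\le\min_{[0,z^2]}h'$. For $q\ge q_0$, we have $h'\ge h'(q)$ on $[0,q]$ and $h'\le h'(q)$ on $[q,\infty)$. Therefore

$$h(\tilde q)\le h(q)+h'(q)(\tilde q-q)\qquad(q\ge q_0,\ \tilde q\ge0).\tag{A.6}$$

Let $f(y)=h(y^2)$. There is a constant $L_1$ such that, for all real $y$ and $a$,

$$|f(y)-f(a)-f'(a)(y-a)|\le L_1\frac{(y-a)^2}{1+a^2}.\tag{A.7}$$

If $|y-a|\le(1+|a|)/2$, this follows from Taylor's theorem and $|f''(x)|\lesssim1/(1+x^2)$. Otherwise it follows from $0\le f\le1$ and $|f'(a)|\lesssim1/(1+|a|)$. Set $\varepsilon_0=\min\{1/4,\ h'(q_0)/(2L_1)\}$.

*Moments of a projection.* Write $\mu=\|m\|$ and $w=m'Cm/\mu^2$. For a unit vector $\theta$, put $a=|\theta'm|$ and $v=\theta'C\theta$. Decomposing $\theta$ along $m$ and its orthogonal complement gives

$$v\le2w+2\|C\|_{\rm op}(1-a^2/\mu^2)\le2w+2\varepsilon_0(\mu^2-a^2).\tag{A.8}$$

*Upper bound for every direction.* If $\mu^2\ge q_0$, then (A.6) and (A.8) give

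$$\mathbb Ef(\theta'\gamma)\le h(\mu^2)+h'(\mu^2)(a^2+v-\mu^2)\le h(\mu^2)+2wh'(\mu^2).$$

If $\mu^2<q_0$, then (A.7) and (A.8) give

$$\mathbb Ef(\theta'\gamma)\le h(a^2)+L_1v\le h(\mu^2)-h'(q_0)(\mu^2-a^2)+L_1v\le h(\mu^2)+2L_1w.$$

In both cases, $\mathbb Ef(\theta'\gamma)-h(\mu^2)\lesssim w/(1+\mu^2)$.

*Lower bound for the two rules.* Both directions satisfy $a^2+v\ge\mu^2$. For the mean direction this holds because $a=\mu$, and for the Rayleigh direction because $a^2+v=\lambda$. Hence (A.8) gives $v\le2w+v/2$, so that

$$\mu^2-a^2\le v\le4w,\qquad a^2\ge\mu^2-\|C\|_{\rm op}\ge3\mu^2/4.$$

By (A.7) and the decay of $h'$,

$$h(\mu^2)-\mathbb Ef(\widehat\theta'\gamma)\le h(\mu^2)-h(a^2)+\frac{L_1v}{1+a^2}\lesssim\frac w{1+\mu^2}.$$

Adding the two bounds proves (3.4). *Q.E.D.*

### A.4. *Proof of Proposition 4.2*

PROOF: Take $[t_0,t_1]=I/\kappa$. Let $d(t,x)$ be the gap in Lemma 3.4 for the posterior at $(t,x)$, with $s=1-\kappa t$. Then $D^j(\kappa t)=\mathbb E\,d(t,X_t)$.

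Fix $K>0$ and let $E_K=\{K^2/4\le\lambda<K^2\}$. On this set $\|m\|<K$. Divide it into three parts.

1. The part in $N_K$ has measure at most $K^{-2}$.
2. On the part outside $N_K$ where $\|C\|_{\rm op}>\varepsilon_0\|m\|^2$, the inequality $\lambda\le\|m\|^2+\|C\|_{\rm op}$ gives $\|C\|_F\ge\varepsilon_0K^2/8$. By (3.1), this part has measure at most $64\Gamma/(\varepsilon_0^2K^2)$.
3. On the remainder, $\|m\|^2\ge K^2/8$. By (3.4) and the second inequality in (3.1), the integral of $d$ over this part is at most $8L\Gamma/(1+K^2/8)$.

On the first two parts, (3.3) gives $d\le L\min\{1,K^2\}$. Consequently,

$$\int_{E_K}d(t,x)\,\nu(dt,dx)\lesssim\min\{1,K^{-2}\}.$$

Put $\lambda_0=\varepsilon/L$ and sum over $K^2=4^i\lambda_0$, $i\ge1$:

$$\int_{\{\lambda\ge\lambda_0\}}d(t,x)\,\nu(dt,dx)\lesssim\log(e/\varepsilon).$$

On $\{\lambda<\lambda_0\}$, (3.3) gives $d\le\varepsilon$. Thus $\{D^j(\kappa t)-\varepsilon\}_+\le\mathbb E[d(t,X_t)1\{\lambda\ge\lambda_0\}]$. Integrating and substituting $\rho=\kappa t$ proves (4.2). *Q.E.D.*

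### A.5. *Proof of Proposition 4.3*

All lower bounds use $B=I_p$, $\Delta=1$, and $\Sigma=\kappa I_p$. Then $\gamma=G$ and $A=I_p$.

Fix $t_*>0$, $r>0$, $\tau\in(0,1]$, and $w\in(0,1)$. A *block* with these parameters is the random drift

$$\Xi\,r\,(b_1,\dots,b_n)',\qquad\Xi\sim\text{Bernoulli}(w),\qquad b_i\sim\text{Bernoulli}(\pi_n),\qquad\pi_n=\big(\tau e^{-t_*r^2}/n\big)^{1/2},$$

with all variables independent. Observe the block through (2.3) at a fixed time $t\in(0,t_*]$. Let $Z_n$ be the likelihood ratio of $\Xi=1$ to $\Xi=0$. Let $\mu_n$ and $C_n$ be the mean and covariance of the block given $X_t$ and $\Xi=1$.

LEMMA A.2—Sparse block limits: *For every $n$, $\mathbb E[Z_n^2\mid\Xi=0]\le e^\tau$. Given $\Xi=0$, $\log Z_n$ converges in distribution to $N(-v/2,v)$ for some $v\in(0,\tau]$. Given either value of $\Xi$,*

$$\|\mu_n\|^2\xrightarrow{p}\tau r^2e^{-(t_*-t)r^2},\qquad\|C_n\|_{\rm op}\xrightarrow{p}0.$$

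PROOF: Let $R_i=\exp(rX_{t,i}-tr^2/2)$, so that $Z_n=\prod_i\{1+\pi_n(R_i-1)\}$. Given $\Xi=0$, the $R_i$ are i.i.d. with mean one and second moment $e^{tr^2}$. Put $v=n\pi_n^2(e^{tr^2}-1)\le\tau$, which does not depend on $n$. Then $\mathbb E[Z_n^2\mid\Xi=0]=(1+v/n)^n\le e^\tau$.

Continue to condition on $\Xi=0$. Finite variance gives $\pi_n\max_iR_i\to_p0$. Hence

$$\log Z_n=\pi_n\sum_i(R_i-1)-\frac{\pi_n^2}2\sum_i(R_i-1)^2+o_p(1).$$

The central limit theorem and the law of large numbers give the stated limit.

Given $X_t$ and $\Xi=1$, the $b_i$ are independent with success probabilities $\pi_nR_i/(1-\pi_n+\pi_nR_i)$. When the data are generated with $\Xi=0$, it follows that $\|C_n\|_{\rm op}\to_p0$ and $\|\mu_n\|^2=\{1+o_p(1)\}r^2\pi_n^2\sum_iR_i^2$, which has the stated limit. These limits also hold when $\Xi=1$, because $\Pr(E\mid\Xi=1)^2\le e^\tau\Pr(E\mid\Xi=0)$ for every event $E$ determined by $X_t$. *Q.E.D.*

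PROOF OF PROPOSITION 4.3: Choose $w$ small, then $g_0>0$ large, and then $M$ large, so that

$$h(\underline\rho g_0^2)-h(4g_0^4/M^2)-2w>\varepsilon.\tag{A.9}$$

Choose $z_0\in(0,1)$ such that $\Pr\{N(-v/2,v)\le\log z_0\}\le w$ for all $v\in(0,1]$. Set $r=2M/(wz_0)$ and $c=r^{-2}$. These choices depend only on $\alpha$, $\underline\rho$, and $\varepsilon$.

Let the drift consist of one coordinate equal to $g_0$, followed by a block with $\tau=1$ and $t_*=\rho_*/\kappa$. The rule that always selects the first coordinate shows that $\mathcal V(\rho)\ge h(\underline\rho g_0^2)$.

Fix $\rho$ in the stated range, so that $0\le(t_*-t)r^2\le1$. The posterior mean of the block is

$$m_\perp=\frac{wZ_n}{1-w+wZ_n}\,\mu_n,\qquad\text{so}\qquad\|m_\perp\|\ge w\min\{1,Z_n\}\,\|\mu_n\|.$$

By Lemma A.2, $\|\mu_n\|>r/2$ with probability tending to one. Hence the event $E=\{\Xi=0,\ \|m_\perp\|\ge M\}$ satisfies $\liminf_n\Pr(E)\ge1-2w$.

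Let $\theta_1$ be the first coordinate of the selected direction. On $E$, the mean rule has $|\theta_1|\le g_0/M$. For the Rayleigh rule, let $\lambda_\perp\ge M^2$ be the largest eigenvalue of the posterior second-moment matrix of the block. Minkowski's inequality gives

$$\sqrt{\lambda_\perp}\le\sqrt\lambda\le|\theta_1|g_0+\sqrt{1-\theta_1^2}\,\sqrt{\lambda_\perp}\le|\theta_1|g_0+(1-\theta_1^2/2)\sqrt{\lambda_\perp}.$$

Thus $|\theta_1|\le2g_0/M$. On $E$ the true block is zero, so both rules have noncentrality at most $4g_0^4/M^2$. Their powers therefore have limit superior at most $h(4g_0^4/M^2)+2w$. The claim follows from (A.9). *Q.E.D.*

### A.6. *Proof of Theorem 4.1*

PROOF: Since $\alpha\le h\le1$, every gap is at most $1-\alpha$. Proposition 4.3 with $\rho_*=\rho$ and $\varepsilon\uparrow1-\alpha$ proves part (i).

For part (ii), the measure is at most one. By Proposition 4.2, it is also at most

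$$\frac2\varepsilon\int_I\{D^j(\rho)-\varepsilon/2\}_+\,d\rho\lesssim\frac{\kappa\log(2e/\varepsilon)}\varepsilon.$$

For the lower bound, take $\rho_*=1-\underline\rho$ in Proposition 4.3. Fatou's lemma gives $\liminf_n\operatorname{Leb}\{\rho\in I:D_n^j(\rho)>\varepsilon\}\ge\min\{|I|,c\kappa\}$. *Q.E.D.*

### A.7. *Proof of Theorem 5.1*

PROOF: If $\kappa_J=1$, then (5.1) is trivial. Otherwise it follows from (4.2) with $\varepsilon=\kappa_J$. Theorem 4.1(ii) with $\varepsilon=(1-\alpha)/2$ gives a lower bound of order $\kappa_I$ for both rules. It remains to obtain the logarithm for the mean rule when $\kappa$ is small.

*The prior.* Put $t_*=(1-\underline\rho)/\kappa$ and choose $k_*$ with $4^{k_*}\ge16t_*$. Concatenate independent blocks $i=0,\dots,k_*$ with $r_i^2=4^{-i}$, $w=1/2$, $\tau=10^{-3}$, and common $t_*$ and $n$. Write $\Xi_i$, $Z_i$, and $\mu_i$ for the quantities of Lemma A.2 in block $i$. Regard the $\mu_i$ as orthogonal vectors in the full space.

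Fix $u=t_*-t\in[1,|I|/\kappa]$ and let $n\to\infty$. Then $\|\mu_i\|^2\to_p\ell_i:=\tau4^{-i}\exp(-u4^{-i})$. Choose $k$ with $u4^{-k}\in(1/4,1]$. Then $k+1\le k_*$ and

$$\sum_i\ell_i\lesssim u^{-1},\qquad\ell_{k+1}\gtrsim u^{-1},\qquad\ell_k/\ell_{k+1}\ge4e^{-3/4}>1.8.\tag{A.10}$$

The posterior probability of $\Xi_i=1$ is $y_i=Z_i/(1+Z_i)$. By Lemma A.2,

$$\mathbb E|y_i-\tfrac12|=\tfrac14\,\mathbb E\big[\,|Z_i-1|\ \big|\ \Xi_i=0\big]\le\tfrac14(e^\tau-1)^{1/2}<0.01.$$

For large $n$, therefore, there is an event $E$ of probability at least $3/4$ on which $y_k,y_{k+1}\in[0.4,0.6]$ and the three outer bounds in (A.10) hold with $\|\mu_i\|^2$ in place of $\ell_i$.

*Reduction to a quadratic problem.* Let $\widetilde\gamma=\sum_i\Xi_i\mu_i=\mathbb E[\gamma\mid X_t,(\Xi_i)_i]$. It has posterior mean $m$. By Lemma A.2,

$$\sup_{\|\theta\|=1}\mathbb E\big[\{\theta'(\gamma-\widetilde\gamma)\}^2\mid X_t\big]\xrightarrow{p}0.$$

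Since $y\mapsto h(y^2)$ is Lipschitz, replacing $\gamma$ by $\widetilde\gamma$ changes posterior power by $o_p(1)$, uniformly over directions.

Let $\widetilde C$ be the posterior covariance of $\widetilde\gamma$. Put $\widetilde M=mm'+\widetilde C$, $\widetilde\lambda=\|\widetilde M\|_{\rm op}$, and $\widehat\theta=m/\|m\|$. On $E$, $\|\widetilde\gamma\|^2\lesssim u^{-1}$. The expansion $h(q)=\alpha+h'(0)q+O(q^2)$ shows that, on $E$, the posterior gap of the mean rule is at least

$$\underline\rho\,h'(0)\big(\widetilde\lambda-\widehat\theta'\widetilde M\widehat\theta\big)-O(u^{-2})-o_p(1).\tag{A.11}$$

*The quadratic gap.* The vector $\mu_i$ is an eigenvector of $\widetilde C$ with eigenvalue $e_i=y_i(1-y_i)\|\mu_i\|^2$. The squared coordinate of $\widehat\theta$ along it is $f_i=y_i^2\|\mu_i\|^2/\|m\|^2$, and $\sum_if_i=1$. Since $\widetilde M^2\preceq\widetilde\lambda\widetilde M$,

$$\begin{aligned}\widetilde\lambda\big(\widetilde\lambda-\widehat\theta'\widetilde M\widehat\theta\big)&\ge\|\widetilde M\widehat\theta\|^2-(\widehat\theta'\widetilde M\widehat\theta)^2\\&=\|\widetilde C\widehat\theta\|^2-(\widehat\theta'\widetilde C\widehat\theta)^2=\sum_{i<l}f_if_l(e_i-e_l)^2.\end{aligned}$$

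On $E$, we have $\widetilde\lambda\lesssim u^{-1}$, $f_kf_{k+1}\gtrsim1$, and

$$e_k-e_{k+1}\ge(0.24\times1.8-0.25)\|\mu_{k+1}\|^2\gtrsim u^{-1}.$$

Hence the first term of (A.11) is at least a constant times $u^{-1}$.

The posterior gap is nonnegative off $E$. There is thus a constant $u_0=u_0(\alpha,\underline\rho)\ge1$ such that $\liminf_nD_n^{\rm M}\{\kappa(t_*-u)\}\gtrsim u^{-1}$ for $u_0\le u\le|I|/\kappa$. By Fatou's lemma,

$$\liminf_{n\to\infty}\int_ID_n^{\rm M}(\rho)\,d\rho\gtrsim\kappa\log\frac{|I|}{\kappa u_0}.$$

For small $\kappa$ this has the order stated in (5.2). *Q.E.D.*

### A.8. *Proof of Corollary 5.2*

PROOF: We may assume $\varepsilon x>1$. Put $k=\kappa/|J|$ and $a=(\varepsilon x)^{-2/3}<1$. The law of $(t,X_t)$ is at most $k\nu$. By Corollary 3.3, outside an event of probability at most $567\Gamma/(\varepsilon xa)^2=567\Gamma a$,

$$\|C\|_{\rm op}\le\frac a9\big(\varepsilon^2\|m\|^2+x^2k\big).$$

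With $b=(\|C\|_{\rm op}/a)^{1/2}$, this implies $3b\le\varepsilon\|m\|+x\sqrt k$.

Let $\theta$ and $\widehat\theta$ be the directions selected by $\delta$ and $\delta^j$. Both are conditionally independent of $\gamma$ given $(t,X_t)$. By Chebyshev's inequality, $|\theta'(\gamma-m)|\le b$ and $|\widehat\theta'(\gamma-m)|\le b$ outside a further event of probability at most $2a$. Both quadratic rules satisfy $(\widehat\theta'm)^2\ge\|m\|^2-\|C\|_{\rm op}$, so $|\widehat\theta'm|\ge\|m\|-b$. Therefore

$$|\widehat\theta'\gamma|-(1-\varepsilon)|\theta'\gamma|\ge\varepsilon\|m\|-3b\ge-x\sqrt k.$$

Multiplication by $\sqrt{1-\rho}\le1$ proves (5.3). Finally, ex ante power tends to one if and only if the noncentrality diverges in probability. When $k$ is bounded, (5.3) transfers this property from $\delta$ to $\delta^j$. *Q.E.D.*

### A.9. *Proof of Corollary 5.3*

PROOF: Let $b>0$ be the bound in (5.1), including its constant. Let $P(\delta)$ be the vector of powers of $\delta$ at the grid points, averaged over the split. Let $\mathcal K$ be the convex hull of the vectors $P(\delta^j)$ as the prior ranges over distributions on the grid.

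Suppose that $\mathcal K$ does not meet the open orthant $\{v:v_l>P_l(\delta)-2b\text{ for all }l\}$. A separating hyperplane then has a nonnegative normal, which can be scaled to a probability vector $\pi$. It satisfies $\pi'v\le\pi'P(\delta)-2b$ for all $v\in\mathcal K$. But (5.1), applied with prior $\pi$, gives a vector $v\in\mathcal K$ with $\pi'v\ge\pi'P(\delta)-b$. This is a contradiction, so some finite mixture has its power vector in the orthant. *Q.E.D.*
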